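# The Minimax Rate for Learning the Covariance of Treatment Effects Under Two Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy metrics are often built from the covariance matrix of true treatment effects across past experiments. Bibaut, Chou, Ejdemyr and Kallus showed that a jackknife estimates this matrix with vanishing bias when the unit-level noise has bounded covariance. Under the same noise assumption, we determine how accurately the matrix can be estimated. Consider $K$ experiments of $n\ge 32$ units, with $G$ metrics, sampling variance at most $\sigma^2$ and treatment effect variance at most $\lambda$. Up to universal constants, the minimax error in operator norm is

$$\min\Big\{\lambda,\ \sqrt{G/K}\,\big(\sigma^2+\sigma\sqrt\lambda\,\min(G,K)^{1/n}\big)\Big\}.$$

At a fixed signal-to-noise ratio, $K\gg G^{1+2/n}$ experiments are therefore necessary and sufficient, whereas the jackknife needs $K\gg G^2$. The optimal estimator clips the jackknife around robust pilot estimates. It also gives consistent proxy weights when the number of metrics grows.

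## 1 Introduction

An experimentation platform can learn how its short-term metrics relate to a long-term objective by pooling past experiments. The central object is the covariance matrix $\Lambda_K$ of the true average treatment effects (ATEs). Ordinary (OLS) and Total Least Squares (TLS) proxy weights are functions of this matrix. When experiments are weak, the covariance of the estimated ATEs is a poor substitute for it.

Bibaut et al. [3] address this with a jackknife modeled on that of [2]. Their Proposition 2 assumes only that the within-arm covariance matrices have norm at most $M$, and bounds the bias by $O(M/N)$, where $N=Kn$. They deduce consistency of the proxy weights as $K\to\infty$, for a fixed set of metrics and provided that probability limits exist. Their assumption allows unknown heteroskedasticity and heavy tails. The result does not say how large the error is, or how many metrics a given collection of experiments can support.

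Our first question is whether the jackknife makes the best use of this assumption. It does not. Its worst-case error is at least of order $\sigma^2G/\sqrt K$, where $\sigma^2=4M/n$.

Our second question is what the best possible error is. Theorem 1 shows that it is the rate displayed in the abstract, for all $K\ge2$, $G\ge1$, $\lambda$, $M$ and even $n\ge32$, with no logarithmic gap. The size of an experiment enters twice: through the sampling variance, and through the exponent in $\min(G,K)^{1/n}$. This factor is the cost of heavy tails. It is bounded exactly when $n$ is at least of order $\log\min(G,K)$.

Related work on weak instruments has other targets. Kline et al. [8] give unbiased leave-out estimators of scalar quadratic forms. Mikusheva and Sun [13] find the instrument strength needed to learn one structural coefficient. The approach of [3] has been extended to nonparametric structural functions [4, 20], and Schur et al. [16] treat unpaired data with a fixed number of covariates. Lal et al. [9] study many proxies in a latent factor model.

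The closest results in technique concern robust covariance estimation [1, 5, 12, 15]. They use identically distributed observations and fourth moments. Here the ATEs are arbitrary fixed vectors, a single experiment may carry a whole eigenvalue of $\Lambda_K$, and the noise has only two moments. To our knowledge, the minimax rate in this setting was not known. We borrow from that literature the idea of estimating a quadratic form one direction at a time, and we credit other ingredients where they are used.

The remaining sections proceed as follows:

- Section 2 sets out the model and the tools we cite.
- Section 3 proves lower bounds, first for existing estimators and then for all estimators.
- Section 4 constructs an estimator that attains the lower bound.
- Section 5 gives the consequences for proxy metrics.

## 2 Statistical setup and notation

### 2.1 Data

There are $K\ge2$ experiments. Each has $m=n/2\ge2$ treated units ($A=1$) and $m$ control units ($A=0$). For each unit we observe $D=[Y,S]\in\mathbb R^G$, where $Y$ is the primary metric and $S$ collects the secondary metrics. We condition on the assignments. Units are independent, and identically distributed within an arm. Let $\Omega_{t,a}$ be the covariance of $D$ in arm $a$ of experiment $t$.

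**Assumption 1 (Bounded noise covariance).** $\|\Omega_{t,a}\|\le M$ for all $t,a$, where $\|\cdot\|$ is the operator norm.

The covariance of each difference-in-means estimate then has norm at most $\sigma^2=4M/n$.

### 2.2 Treatment-effect Covariance Matrix and Minimax Risk

Let $\tau_t\in\mathbb R^G$ be the true ATE in experiment $t$, let $\bar\tau$ be the average of the $\tau_t$, and set

$$\Lambda_K=\frac1K\sum_{t=1}^K(\tau_t-\bar\tau)(\tau_t-\bar\tau)^\top .$$

Let $\mathcal P(\lambda)$ be the set of data distributions that satisfy Assumption 1 and $\|\Lambda_K\|\le\lambda$. With $k=\min(G,K)$, define

$$\mathcal R=\inf_{\widehat\Lambda}\sup_{\mathcal P(\lambda)}E\|\widehat\Lambda-\Lambda_K\|,\qquad r(\lambda)=\sqrt{G/K}\,\big(\sigma^2+\sigma\sqrt\lambda\,k^{1/n}\big).$$

### 2.3 Tools

We write $|\cdot|$ for the Euclidean norm. The constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, are universal. Besides symmetrization and the contraction principle [10], we use three facts.

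**(T1) Matrix Chernoff bound [19].** Let $Z_i$ be independent positive semidefinite $G\times G$ matrices with $\|Z_i\|\le1$ and $\|\sum_i EZ_i\|\le\mu$. Then $P(\|\sum_iZ_i\|\ge x)\le G(e\mu/x)^x$.

**(T2) Control by several points [17, Theorem 3.1.1].** Let $X$ have independent coordinates, let $\mathcal A$ be a set, and let $q\ge2$ be an integer. Let $d(X)$ be the minimum, over $a^1,\dots,a^q\in\mathcal A$, of the number of coordinates $t$ with $X_t\notin\{a^1_t,\dots,a^q_t\}$. Then $P(d(X)\ge x)\le q^{-x}P(X\in\mathcal A)^{-q}$.

**(T3) Nets.** There is a set $\mathcal N$ of at most $9^G$ unit vectors such that $\|B\|\le2\max_{u\in\mathcal N}|u^\top Bu|$ for every symmetric $B$. If $Ee^{Z_u}\le e^{CG}$ for each $u\in\mathcal N$, then $E\max_uZ_u\lesssim G$, by Jensen's inequality.

## 3 Limits on Estimating Treatment Effect Covariances

### 3.1 The Jackknife and Total Covariance Estimators

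Let $\widetilde D=2(2A-1)D$, and let $\bar D$ be its average over all units. The jackknife of [3] is

$$\widehat\Lambda^{\rm JK}=\frac1{Kn(n-1)}\sum_{t}\ \sum_{i\ne l\text{ in experiment }t}\widetilde D_i\widetilde D_l^\top-\bar D\bar D^\top .$$

When all arms share a known covariance $\Omega$, their Total Covariance estimator $\widehat\Lambda^{\rm TC}$ subtracts $4\Omega/n$ from the covariance of the estimated ATEs.

**Proposition 1.** *For $K$ larger than a universal constant,*

$$\sup_{\mathcal P(\lambda)}E\|\widehat\Lambda^{\rm JK}-\Lambda_K\|\gtrsim\frac{\sigma^2G}{\sqrt K}.$$

*Even when $\Omega_{t,a}=MI$ is known, the worst-case risk of $\widehat\Lambda^{\rm TC}$ is at least $\sigma^2/4$.*

*Proof.* Let every outcome be $0$ with probability $1-\pi$, and otherwise uniform on the sphere of radius $\sqrt{MG/\pi}$. Then $\Omega_{t,a}=MI$ and $\Lambda_K=0$.

Take $\pi=1/(n\sqrt K)$. An experiment has exactly two nonzero outcomes with probability at least $c/K$, and two or more with probability at most $1/(2K)$. So, with probability at least $c$, one experiment has exactly two and all others have at most one. For unit vectors $v,v'$ we have $\|vv'^\top+v'v^\top\|\ge1$. On this event the first term of $\widehat\Lambda^{\rm JK}$ thus has norm at least $4MG/(\pi Kn^2)=\sigma^2G/\sqrt K$. The second term has expected norm $\sigma^2G/K$.

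Now take $\pi=1/(nK)$. With probability at least $1/4$ all outcomes vanish, and then $\widehat\Lambda^{\rm TC}=-\sigma^2I$. ∎

### 3.2 A Lower Bound for Every Estimator

**Proposition 2.** *$\mathcal R\gtrsim\min\{\lambda,r(\lambda)\}$. This holds even if $\Omega_{t,a}=MI$ and the noise distribution is known.*

*Proof.* It suffices to treat the two terms of $r(\lambda)$ separately.

*First term.* We use a standard mixture argument. Take Gaussian noise and arm means $\pm\tau_t/2$. The estimated ATEs are then sufficient, with law $N(\tau_t,\sigma^2I)$. Let $\lambda'=\min\{\lambda,\sigma^2\sqrt{G/K}/4\}$.

Compare $\tau_t=0$ with $\tau_t=\sqrt{\lambda'}\,g_tv$, where the $g_t$ are independent random signs and $v$ is uniform on $\{\pm G^{-1/2}\}^G$. If $v'$ is an independent copy of $v$, then

$$1+\chi^2=E\cosh(\lambda'v^\top v'/\sigma^2)^K\le Ee^{G(v^\top v')^2/32}\le(15/16)^{-1/2}.$$

The total variation distance is therefore below $0.1$. Under the mixture, $\|\Lambda_K\|=\lambda'(1-\bar g^2)$. This never exceeds $\lambda$, and it is at least $\lambda'/4$ with probability at least $1/3$. Hence $\mathcal R\gtrsim\lambda'$.

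*Second term.* Put $a=\sqrt{K\lambda}/3$. If $G=1$, use Gaussian noise to compare $\tau_1=-\tau_2=a$ with $\tau_1=-\tau_2=a+\min(a,\sigma)$, all other effects being zero. The Kullback–Leibler divergence is at most one, so $\mathcal R\gtrsim a\min(a,\sigma)/K$, as required.

If $G\ge2$, let $k'=\lfloor k/2\rfloor$ and $\pi=k'^{-1/m}$. Each unit is *noisy* with probability $\pi$, in which case its noise is $N(0,MI/\pi)$. Otherwise its noise is zero. Control means are zero. With $\mathbf e_t$ the standard basis, set

$$\tau_t=a\mathbf e_t+h_t,\qquad \tau_{k'+t}=-a\mathbf e_t\qquad(t\le k'),$$

and set all remaining effects to zero. The $h_t$ are supported on the last $G-k'$ coordinates. There they have independent $N(0,\varsigma^2)$ entries, with

$$\varsigma^2=\min\{cK\lambda/G,\ M/(\pi m)\}.$$

The matrix with rows $h_t$ has expected norm at most $2\varsigma\sqrt G$. For small $c$, we thus have $\|\Lambda_K\|\le\lambda$ with prior probability at least $0.99$.

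Reveal which units are noisy. With probability $1-(1-1/k')^{k'}\ge1/2$, some experiment $t\le k'$ has only noisy treated units. For the first such $t$, the posterior of $h_t$ is Gaussian with variance at least $\varsigma^2/2$ in each of its $G-k'$ coordinates. Any estimate of $h_t$ then errs by at least $c\varsigma\sqrt G$ with conditional probability at least $1/2$.

Finally, $K\Lambda_K\mathbf e_t=2a^2\mathbf e_t+ah_t$. Therefore

$$\mathcal R\gtrsim\frac{a\varsigma\sqrt G}{K}\asymp\min\big\{\lambda,\ \sigma\sqrt{\lambda G/K}\,k^{1/n}\big\}.\qquad∎$$

The construction explains the exponent. About $k$ experiments can each be indispensable, and one of them may have an arm that consists entirely of outliers.

## 4 Estimating Treatment Effect Covariances

Throughout this section, $n\ge32$. We first estimate the uncentered matrix $\Gamma=\sum_t\tau_t\tau_t^\top$, given a bound $\|\Gamma\|\le L$. Note that $\operatorname{tr}\Gamma\le kL$. Section 4.6 handles centering and unknown $L$.

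### 4.1 Normalization

Pair each treated unit with a control unit and take differences. This gives independent replicates $X_{ti}=\tau_t+\varepsilon_{ti}$, $i\le m$, whose noise is centered and has covariance at most $m\sigma^2I$.

If $m>m':=\max(16,\lceil\log G\rceil)$, replace the replicates by $m'$ averages over disjoint blocks of size $\lfloor m/m'\rfloor$. This at most doubles $\sigma^2$, and $k^{1/m'}\le e$. After rescaling the data, we may therefore assume

$$\operatorname{Cov}(\varepsilon_{ti})\preceq I,\qquad\sigma^2=1/m,\qquad16\le m\le\max(16,\lceil\log G\rceil).\tag{1}$$

For a large universal constant $C_0\ge64$, let

$$y_0=C_0k^{1/m},\qquad\Xi=\sigma^2\sqrt{KG}+\sigma\sqrt{LGy_0},\qquad R=\Xi/G,\qquad y_1=R/\sigma^2 .$$

Our goal is an error of order $\Xi$. If $\Xi\ge L$, we take $\widehat\Gamma=0$. Otherwise $L\ge\sigma^2Gy_0$, and

$$y_0\le y_1,\qquad K\le Gy_1^2,\qquad\sigma^2LGy_0\le\Xi^2.\tag{2}$$

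The next two subsections concern a single experiment, so we drop the index $t$.

### 4.2 Weighting Units by Their Realized Noise

The inner product $(X_i-X_l)^\top(X_i-X_{l'})$ estimates $|\varepsilon_i|^2$ without knowledge of $\tau$. This is Grubbs's device for comparing three measuring instruments [7], applied across metrics.

For each $i$, fix seven disjoint pairs $(l,l')$ of other replicates. Let $\widehat\delta_i$ be $G$ plus the positive part of the median of the seven inner products. It estimates $\delta_i=G+|\varepsilon_i|^2$. Define

$$\widehat h=\Big(\sum_i1/\widehat\delta_i\Big)^{-1},\qquad\widetilde\tau=\sum_i\frac{\widehat h}{\widehat\delta_i}X_i,\qquad \Delta=\widetilde\tau-\tau.$$

Let $\bar\delta$ be the geometric mean of the $\delta_i$. By independence,

$$E\bar\delta^{\,m}\le(2G)^m.\tag{3}$$

Let $\kappa=\max_i\max(\widehat\delta_i/\delta_i,\ \delta_i/\widehat\delta_i)$, and define the event

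$$\mathcal G=\Big\{\kappa\le2,\ \Big\|\sum_i\varepsilon_i\varepsilon_i^\top/\delta_i\Big\|\le5\Big\}.$$

Write $\operatorname{med}(u)$ for the median of $u^\top\varepsilon_1,\dots,u^\top\varepsilon_m$.

**Lemma 1.** *(a) On $\mathcal G$, we have $|\sum_ic_i\varepsilon_i|^2\le5\sum_ic_i^2\delta_i$ for all real $c_i$, and $|\Delta|^2\le10\widehat h\le20\sigma^2\bar\delta$.*

*(b) There is a random variable $\eta$ that bounds $|\Delta|$, $\widehat h^{1/2}$ and $\sup_{|u|=1}|\operatorname{med}(u)|$, and satisfies $E[\eta^41_{\mathcal G^c}]\lesssim\sigma^4$.*

*Proof.* (a) The first inequality restates the norm bound in $\mathcal G$. With $c_i=\widehat h/\widehat\delta_i$, it gives $|\Delta|^2\le10\widehat h$. A harmonic mean is at most the geometric mean, so $\widehat h\le\kappa\bar\delta/m$ always holds.

(b) By convexity, $|\Delta|^2\le\sum_i\widehat h\delta_i/\widehat\delta_i\le\kappa^2\bar\delta$. At least half of the $\delta_i$ exceed $\operatorname{med}(u)^2$, and all are at least $G$. Hence $\operatorname{med}(u)^2\le\bar\delta^2/G$. We may therefore take $\eta^2=\kappa^2\bar\delta+\bar\delta^2/G$.

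Given $\varepsilon_i$, the seven inner products are independent. Each has mean $|\varepsilon_i|^2$ and variance at most $G+2|\varepsilon_i|^2\le2\delta_i$. Consequently,

$$P(|\widehat\delta_i-\delta_i|>x\mid\varepsilon_i)\lesssim(\delta_i/x^2)^4.$$

Let $x\ge2$. The event $\widehat\delta_i>x\delta_i$ has probability $\lesssim G^{-4}x^{-8}$. The event $\widehat\delta_i<\delta_i/x$ requires both $\delta_i>Gx$ and $|\widehat\delta_i-\delta_i|>\delta_i/2$, so it has probability $\lesssim x^{-1}(Gx)^{-4}$. Thus $P(\kappa>x)\lesssim mG^{-4}x^{-5}$.

By (T1) with $\mu=m/G$, the norm bound in $\mathcal G$ fails with probability $\lesssim m^5G^{-4}$. Since $4m/(m-2)\le32/7<5$, it follows that

$$P(\mathcal G^c)\le E[\kappa^{4m/(m-2)}1_{\mathcal G^c}]\lesssim m^5G^{-4}.$$

Hölder's inequality, (3) and (1) now give

$$E[\eta^41_{\mathcal G^c}]\lesssim G^2\Big(E[\kappa^{4m/(m-2)}1_{\mathcal G^c}]^{1-2/m}+P(\mathcal G^c)^{1-4/m}\Big)\lesssim m^5/G\lesssim m^{-2}.\qquad∎$$

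By (3) and part (a), the error $\Delta$ has $2m$ moments on $\mathcal G$, although each replicate has only two. This is what matches the exponent in Proposition 2.

### 4.3 Estimating the Effect in One Direction

Fix a unit vector $u$ and let $s=u^\top\tau$. We use the interval construction of Devroye et al. [6].

For $b=1,\dots,m$, form $b$ disjoint blocks of size $\lfloor m/b\rfloor$ from the values $u^\top X_i$. Let $I_b$ be the interval of radius $8\sigma\sqrt b$ around the median of the block means. Let $\widehat s(u)$ be the midpoint of $\bigcap_{b'\ge b}I_{b'}$, for the smallest $b$ that makes this intersection nonempty.

**Lemma 2.** *We have $|\widehat s(u)-s|\le|\operatorname{med}(u)|+8$. Moreover,*

$$E|\widehat s(u)-s|^8\lesssim\sigma^8,\qquad E\exp\big(c\min\{|\widehat s(u)-s|,1\}^2/\sigma^2\big)\le2.$$

*Proof.* The first claim holds because $\widehat s(u)\in I_m$. By Chebyshev's inequality, a block mean misses $s$ by more than $8\sigma\sqrt b$ with probability at most $1/32$. So $P(s\notin I_b)\le2^b32^{-b/2}\le e^{-b}$.

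If $s\in I_{b'}$ for all $b'\ge b$, then $\widehat s(u)\in I_b$. Hence $P(|\widehat s(u)-s|>16\sigma\sqrt b)\le2e^{-b}$ for $b\le m$, which covers deviations up to $16$. For $x\ge16$,

$$P(|\widehat s(u)-s|>x)\le P(|\operatorname{med}(u)|>x/2)\le(4/x)^m.$$

Integrating these tails proves both moment bounds. ∎

### 4.4 Controlling All Directions at Once

When $n$ is fixed, pilot errors have polynomial tails, so a union bound over $\mathcal N$ is not available. Instead, the next lemma splits the errors into a part with bounded Euclidean norm and a part controlled by an expectation. Splittings of this kind are familiar from the study of heavy-tailed sample covariance matrices [1, 18]. Our proof combines the perceptron argument [14] and sample compression [11] with (T2).

**Lemma 3.** *Consider $N_0$ independent experiments. Suppose the data of experiment $t$ determine vectors $v_{t1},\dots,v_{tH}$ of norm at most $\rho$, and nonnegative functions $f_t,g_t$ with $g_t(0)=0$ and*

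$$f_t(u)\le g_t(w)+\max_h|v_{th}^\top(u-w)|\qquad(|u|=1,\ |w|\le2).\tag{4}$$

*Let $\Phi:\mathbb R_+^{N_0}\to\mathbb R_+$ be nondecreasing, vanish at $0$, and be subadditive on vectors with disjoint supports. Suppose $E\Phi(2g(w))\le\phi$ for every fixed $w$ with $|w|\le2$.*

*Then, for each integer $q\ge2$, there is a random variable $B$ with*

$$EB^2\lesssim\rho^2\Big(1+\frac{\log(2N_0H)}{\log q}\Big)$$

*such that every unit vector $u$ admits a set $\mathcal S$ of experiments with*

$$\sum_{t\in\mathcal S}f_t(u)^2\le B^2,\qquad\Phi\big(f(u)1_{\mathcal S^c}\big)\lesssim q^2\phi\log(2N_0).$$

*Proof.* Taking $w=0$ in (4) shows that $f_t(u)\le\rho$. Let $\ell_*=\lceil\log_2(2N_0)\rceil$ and $b_\ell=2^{-\ell}\rho$.

*Approximating $u$.* Start from $w=0$ and run phases $\ell=1,\dots,\ell_*$. In phase $\ell$, as long as some $v\in\{\pm v_{th}\}$ has $v^\top(u-w)>b_\ell$, add $b_\ell v/\rho^2$ to $w$. Each such update lowers $|u-w|^2$ by at least $4^{-\ell}$. In particular, $|w|\le2$ throughout.

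Let $w_\ell$ be the vector at the end of phase $\ell$, and let $U_\ell$ be the total number of updates made by then. Since $\sum_\ell(U_\ell-U_{\ell-1})4^{-\ell}\le1$, we have

$$\sum_\ell U_\ell4^{-\ell}\le4/3,\qquad f_t(u)\le g_t(w_\ell)+b_\ell.\tag{5}$$

*A union bound over update sequences.* An update is specified by $t$, $h$, a sign and a phase. It is thus a letter from an alphabet of size $A_0=2N_0H\ell_*$. A fixed word of length $U$ defines a vector $w$ that depends on at most $U$ experiments.

If $|w|\le2$, let $d$ be the least number of coordinates of $2g(w)$ that must be set to zero to bring $\Phi$ to at most $q^2\phi$. Otherwise let $d=0$.

Condition on the experiments named in the word, and suppose $|w|\le2$. Let $\mathcal A$ be the event that $\Phi$, applied to the coordinates of $2g(w)$ from the other experiments, is at most $q\phi$. By Markov's inequality, $P(\mathcal A)\ge1-1/q$.

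The coordinates on which the data agree with one of $q$ points of $\mathcal A$ split into $q$ groups, and $\Phi$ is at most $q\phi$ on each group. So (T2) gives $P(d>U+x)\le4q^{-x}$.

Let $\gamma=2+\log A_0/\log q$, and let $Z$ be the supremum of $(d-\gamma U)_+$ over all words. Then

$$P(Z>x)\le\sum_{U\ge0}4A_0^Uq^{-(\gamma-1)U-x}\le8\cdot2^{-x}.$$

*Choosing $\mathcal S$.* Say that $t$ has level $\ell$ if $2b_\ell<f_t(u)\le4b_\ell$. For such $t$, (5) gives $f_t(u)\le2g_t(w_\ell)$. After removing at most $\gamma U_\ell+Z$ experiments of level $\ell$, the rest of that level therefore contributes at most $q^2\phi$ to $\Phi$.

Let $\mathcal S$ consist of the removed experiments and those with $f_t(u)\le2b_{\ell_*}$. Then $\Phi(f(u)1_{\mathcal S^c})\le\ell_*q^2\phi$. By (5),

$$\sum_{t\in\mathcal S}f_t(u)^2\le\rho^2+16\rho^2\sum_\ell4^{-\ell}(\gamma U_\ell+Z)\lesssim\rho^2(\gamma+Z).\qquad∎$$

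### 4.5 The Clipped Jackknife

Let $j=\lfloor m/6\rfloor$, so that $j\ge\max(2,m/12)$. Call an experiment *$y$-regular* if at most $j$ of its $\widehat\delta_i$ exceed $Gy$. The estimator is built in four steps.

1. For $y\in\{y_0,y_1\}$, let $p_t(u;y)=\widehat s_t(u)$ if experiment $t$ is $y$-regular. Otherwise let $p_t(u;y)=u^\top\widetilde\tau_t$.
2. Call $t$ *unreliable* if $\widehat h_t>\Xi$, and in that case set $P_t(u)=0$. Otherwise set $P_t(u)=\min\{p_t(u;y_0)^2,\ 4p_t(u;y_1)^2\}$.
3. Project the jackknife term
$$J_t(u)=\frac1{m(m-1)}\sum_{i\ne l}(u^\top X_{ti})(u^\top X_{tl})$$
onto the interval $[P_t(u)-200R,\ P_t(u)+200R]$. Let $\widehat Q(u)$ be the sum of these projections over $t$.
4. Let $\widehat\Gamma$ minimize $\max_{u\in\mathcal N}|u^\top\widehat\Gamma u-\widehat Q(u)|$ over symmetric matrices.

The pilot at $y_0$ controls the error that is linear in the noise. The pilot at $y_1$ controls the error that is quadratic.

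**Proposition 3.** *Under Assumption 1, if $n\ge32$ and $\|\Gamma\|\le L$, then*

$$E\|\widehat\Gamma-\Gamma\|\lesssim\Xi\asymp\sigma^2\sqrt{KG}+\sigma\sqrt{LG}\,k^{1/n}.$$

*Proof.* Write $s_t=u^\top\tau_t$, so that $\sum_ts_t^2\le L$. By (T3), it suffices to show that $E\max_{u\in\mathcal N}|\widehat Q(u)-\sum_ts_t^2|\lesssim\Xi$.

**Step 1: Clipping.** Let $a_t=J_t(u)-s_t^2$ and $\beta_t=(|P_t(u)-s_t^2|-100R)_+$. Then $Ea_t=0$, and

$$\sum_tEa_t^2\lesssim\sigma^2L+\sigma^4K\lesssim GR^2.$$

Let $\psi_+$ and $\psi_-$ be the projections onto $[-100R,300R]$ and $[-300R,100R]$. A projection onto an interval of fixed length is nondecreasing and 1-Lipschitz in the interval's center. So the error of the $t$-th summand of $\widehat Q(u)$ lies between $\psi_-(a_t)-\beta_t$ and $\psi_++(a_t)+\beta_t$, where $\psi_++(a_t)$ stands for $\psi_+$ evaluated at $a_t$.

Both projections satisfy $|\psi(a)|\le\min(|a|,300R)$ and $|\psi(a)-a|\le a^2/R$. Hence $Ee^{\pm\psi(a_t)/R}\le e^{CEa_t^2/R^2}$. By (T3), $E\max_u|\sum_t\psi(a_t)|\lesssim GR=\Xi$. It remains to bound $E\max_u\sum_t\beta_t$.

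**Step 2: Unreliable experiments.** By Lemma 1 and (3), each experiment is unreliable with probability at most

$$\pi=\min\{1,\ (4/y_1)^m+C(Gy_1)^{-2}\}.$$

Since $4^mk\le y_0^m$ and $y_0\le y_1$, we have $k\pi\lesssim(y_0/y_1)^2$. For an unreliable experiment, $\beta_t\le s_t^2$. Also, $\sum_t|\tau_t|^4\le kL^2$. Separating the mean and bounding the fluctuation in Frobenius norm gives

$$E\Big\|\sum_{t\text{ unreliable}}\tau_t\tau_t^\top\Big\|\le\pi L+L\sqrt{k\pi}\lesssim Ly_0/y_1\le\Xi .$$

The last inequality is (2).

**Step 3: Splitting the pilot error.** For all real $p,p',s$,

$$|\min(p^2,4p'^2)-s^2|\le5|s||p-s|+8(p'-s)^2.\tag{6}$$

For the upward deviation, use $p^2-s^2\le5|s||p-s|$ if $|p|\le4|s|$. Otherwise use $|p-s|\ge3|s|$ and $4p'^2\le8s^2+8(p'-s)^2$. For the downward deviation, note that $s^2-p^2\le2|s||p-s|$, and that $4p'^2<s^2$ forces $s^2\le4(p'-s)^2$.

For $y\in\{y_0,y_1\}$, set $\rho^2=120\sigma^2Gy$ and $\xi_t=\min\{|\widehat s_t(u)-s_t|,2\sqrt y\}$. Define

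$$f_t(u)=\begin{cases}(|\operatorname{med}_t(u)|-\sqrt y)_+&\text{on }\mathcal G_t\text{, if }t\text{ is }y\text{-regular},\\ |u^\top\Delta_t|&\text{on }\mathcal G_t\text{, if }t\text{ is not }y\text{-regular and }|\Delta_t|\le\rho,\\ 0&\text{otherwise.}\end{cases}$$

For $y=y_1$, let $z_t=\eta_t1_{\mathcal G_t^c}$. For $y=y_0$, let $z_t=\eta_t1_{\mathcal G_t^c}+|\Delta_t|1\{\mathcal G_t,\ |\Delta_t|>\rho\}$.

By Lemmas 1 and 2, every reliable experiment satisfies

$$|p_t(u;y)-s_t|\le\xi_t+f_t(u)+z_t.$$

For $y=y_1$, this uses $|\Delta_t|^2\le10\widehat h_t\le\rho^2$ on $\mathcal G_t$.

We substitute this bound into (6). Since $3\cdot5+3\cdot24\le100$, it is enough to bound the expected maxima over $u\in\mathcal N$ of

$$\text{(I)}\ \ \sum_t(|s_t|x_t-R)_+\ \text{ at }y=y_0,\qquad\text{(II)}\ \ \sum_t(x_t^2-R)_+\ \text{ at }y=y_1,$$

for each of $x=\xi$, $x=z$ and $x=f(u)$. These sums run over all experiments.

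**Step 4: The terms in $\xi$.** We have $\xi_t\le2\sqrt y\min\{|\widehat s_t(u)-s_t|,1\}$. Lemma 2 therefore gives $Ee^{c\xi_t^2/(\sigma^2y)}\le2$.

For (I), the inequality $e^{(x-1)_+}\le\cosh x$, valid for $x\ge0$, yields

$$E\exp\big((|s_t|\xi_t/R-1)_+\big)\le\exp(Cs_t^2\sigma^2y_0/R^2).$$

By (2), these exponents sum to at most $CG$.

For (II), recall that $R=\sigma^2y_1$. The Cauchy–Schwarz inequality and the eighth moment bound give

$$E\exp\big(\tfrac c2(\xi_t^2/R-1)_+\big)\le1+CP(\xi_t^2>R)^{1/2}\le1+C/y_1^2,$$

and $K/y_1^2\le G$. In both cases, (T3) gives a bound of $C\Xi$.

**Step 5: The terms in $z$.** Define

$$\Phi_1(x)=\sup_{|u|=1}\sum_t(|u^\top\tau_t|x_t-R)_+.$$

Suppose the $x_t\ge0$ are independent with $Ex_t^2\le\nu^2$. We have $(x-R)_+\le\min(x,x^2/R)$ for $x\ge0$. Symmetrization and contraction then give

$$E\Phi_1(x)\le\min\{\nu\sqrt{KL},\ \nu^2L/R\}+2\nu\sqrt{\operatorname{tr}\Gamma}.$$

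Use the first entry of the minimum when $k=K$, and the second when $k=G$. By (2),

$$\max_tEx_t^2\le\alpha^2\sigma^2Gy_0/k\quad\Longrightarrow\quad E\Phi_1(x)\lesssim(\alpha+\alpha^2)\Xi.\tag{7}$$

At $y=y_0$, the event $\{\mathcal G_t,|\Delta_t|>\rho\}$ implies $\bar\delta_t>Gy_0$. By (3),

$$E[\bar\delta_t1\{\bar\delta_t>Gy_0\}]\le Gy_0(2/y_0)^m\le Gy_0/k.$$

Lemma 1 now gives $Ez_t^2\lesssim\sigma^2Gy_0/k$, so (7) bounds (I). The sum (II) does not depend on $u$. Its expectation is at most $\sum_tEz_t^4/R\lesssim K\sigma^4/R\le\Xi$.

**Step 6: Condition (4) for $f$.** We treat the three cases in the definition of $f_t$, dropping the index $t$.

In the first case, let $\mathcal I=\{i:\widehat\delta_i\le Gy\}$. Take the $v_h$ to be the averages of the $\varepsilon_i$ over the $j$-element subsets of $\mathcal I$. There are at most $H=2^m$ of them, and Lemma 1(a) gives $|v_h|^2\le10Gy/j\le\rho^2$. Let $o(w)$ be the $(j+1)$-th largest of the $|w^\top\varepsilon_i|$, and set $g(w)=(o(w)-\sqrt y)_+$.

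To check (4), put $d=\max_h|v_h^\top(u-w)|$. Suppose $\operatorname{med}(u)\ge0$; the other sign is symmetric. At least $m/2$ replicates have $u^\top\varepsilon_i\ge\operatorname{med}(u)$. At most $j$ of these lie outside $\mathcal I$, and at most $j-1$ members of $\mathcal I$ have $(u-w)^\top\varepsilon_i>d$. This leaves at least $m/2-2j+1\ge j+1$ replicates. Hence $o(w)\ge\operatorname{med}(u)-d$, which proves (4).

In the second case, take the single vector $\Delta$ and $g(w)=|w^\top\Delta|$. In the third, take $g=0$. In all cases, pad the list of vectors with zeros.

We next bound $Eg(w)^2$ for $|w|\le2$. The first case contributes at most

$$\int_y^\infty P(o(w)^2>x)\,dx\le2^m\int_y^\infty(4/x)^{j+1}dx.$$

In the second case, $g(w)^2\le\sum_i(w^\top\varepsilon_i)^2$. For each $i$, moreover, at least $j$ *other* replicates have $\delta_l>Gy/2$. By independence, this case contributes at most $4m2^m(4/y)^j$. Since $m\le12j$, choosing $C_0$ large gives

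$$Eg_t(w)^2\le C^jy^{-j}\le y^{-3j/4}.\tag{8}$$

**Step 7: The terms in $f$.** We apply Lemma 3 with $q=\lceil y^{j/16}\rceil$. Each of $m$, $\log H$ and $\log k$ is $\lesssim j\log y$, and $j\log y\lesssim\log q$.

For (II), take $\Phi(x)=|x|^2$ and $N_0=K$. By (2), $K\le ky_1^2$, so $\log(2K)\lesssim j\log y_1$ as well. Thus $EB^2\lesssim\rho^2\asymp\Xi$. Using (8) and $K\le m\Xi y_1$, we obtain

$$E\max_u\sum_tf_t(u)^2\lesssim\Xi+\Xi\,(j\log y_1)^2\,y_1^{1+j/8-3j/4}\lesssim\Xi.$$

The last step holds because $j\ge2$ makes the exponent at most $-j/8$.

For (I), we have $f_t\le\rho$, so only experiments with $|\tau_t|\rho>R$ contribute. They form a deterministic set, of size

$$N_0\le\min\{K,\ kL\rho^2/R^2\}\lesssim\min\{K,kG^2\}\le k^3.$$

Apply Lemma 3 to this set with $\Phi=\Phi_1$. Again $EB^2\lesssim\rho^2$. By (7) and (8), we may take $\phi\lesssim my_0^{-3j/8}\Xi$. The experiments in $\mathcal S$ contribute at most $\sqrt L\,B$, by the Cauchy–Schwarz inequality. Therefore

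$$E\max_u\sum_t(|s_t|f_t(u)-R)_+\lesssim\sqrt L\,\rho+\Xi\,(j\log y_0)^2y_0^{-j/4}\lesssim\Xi.\qquad∎$$

### 4.6 The Minimax Rate

**Theorem 1.** *For all $K\ge2$, $G\ge1$, $M>0$, $\lambda>0$ and even $n\ge32$,*

$$\mathcal R\asymp\min\Big\{\lambda,\ \sqrt{G/K}\,\big(\sigma^2+\sigma\sqrt\lambda\,\min(G,K)^{1/n}\big)\Big\},\qquad\sigma^2=4M/n.$$

*Proof.* The lower bound is Proposition 2. The zero estimator has risk at most $\lambda$, so assume $r(\lambda)<\lambda$. This implies $\sigma^2G\le Kr(\lambda)$.

Split the experiments into two groups of sizes $K_1,K_2\ge K/3$. In group $i$, let $\bar\tau_i$ and $\bar X_i$ be the averages of the true and estimated ATEs. Write $i'$ for the other group and $x^{\otimes2}=xx^\top$. With $\Gamma_i=\sum_{t\text{ in group }i}(\tau_t-\bar X_{i'})^{\otimes2}$, we have

$$K\Lambda_K=\sum_{i=1}^2\big[\Gamma_i-K_i(\bar\tau_i-\bar X_{i'})^{\otimes2}\big]+\frac{K_1K_2}K(\bar\tau_1-\bar\tau_2)^{\otimes2}.$$

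Here $|\bar\tau_1-\bar\tau_2|^2\le9\lambda/2$ and $E|\bar X_i-\bar\tau_i|^2\le3\sigma^2G/K$. Replacing each $\bar\tau_i$ by $\bar X_i$ in the rank-one terms thus incurs an expected error $\lesssim\sigma\sqrt{K\lambda G}+\sigma^2G\lesssim Kr(\lambda)$.

On the event $|\bar X_{i'}-\bar\tau_{i'}|^2\le\lambda$, we have $\|\Gamma_i\|\le25K\lambda$. Subtract $\bar X_{i'}$ from the replicates of group $i$, and apply Proposition 3 conditionally on group $i'$. On this event, it estimates $\Gamma_i$ with expected error $\lesssim Kr(\lambda)$.

Combine these estimates, divide by $K$, and take a nearest matrix in $\{\Lambda:0\preceq\Lambda\preceq\lambda I\}$. This last step at most doubles the error, and it caps the error at $\lambda$. The two events above fail with total probability at most $6\sigma^2G/(K\lambda)$. Their failure therefore adds at most $6r(\lambda)$ to the risk. ∎

The bound $\lambda$ can be selected from the data.

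**Proposition 4.** *Let $n\ge32$ and $\alpha\in(0,1)$. There is an estimator, tuned only by $M$ and $\alpha$, such that under Assumption 1, with probability at least $1-\alpha$,*

$$\|\widehat\Lambda-\Lambda_K\|\le C_\alpha\big\{r(\|\Lambda_K\|)+\sigma^2Gk^{2/n}/K\big\},$$

*where $C_\alpha$ depends only on $\alpha$.*

*Proof.* For $i\ge0$, let

$$\lambda_i=2^iC'_\alpha\,\sigma^2\big(\sqrt{G/K}+Gk^{2/n}/K\big),$$

and let $\widehat\Lambda_i$ be the estimator of Theorem 1 for $\lambda_i$. Let $i_*$ be the first index with $\lambda_i\ge\|\Lambda_K\|$.

We have $\sum_ir(\lambda_i)/\lambda_i\lesssim(C'_\alpha)^{-1/2}$. For $C'_\alpha$ large, Markov's inequality shows that, with probability at least $1-\alpha/2$,

$$\|\widehat\Lambda_i-\Lambda_K\|\le\lambda_i/8\quad\text{for all }i\ge i_*.$$

Select the largest $i$ with $\|\widehat\Lambda_i\|>\lambda_i/4$, or $i=0$ if no largest such index exists. On the event above, the selected index is $i_*$, $i_*+1$ or $i_*+2$. Markov's inequality for these three estimators completes the proof. ∎

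## 5 Consequences for Proxy Metrics

The OLS parameter of [3] is $\theta_1(\Lambda)=\Lambda_{SS}^{-1}\Lambda_{SY}$. For a positive definite $\Psi$, their TLS parameter $\theta_{2,\Psi}(\Lambda)$ makes $[1,-\theta_{2,\Psi}]$ a generalized eigenvector of $(\Lambda,\Psi)$ for the smallest eigenvalue. Section 3 of [3] gives causal models under which these parameters are valid proxy weights.

**Proposition 5.** *Let $K\to\infty$, with $G$ and $n\ge32$ either fixed or varying. Suppose that Assumption 1 holds, that $\sigma^2$, $\|\Lambda_K\|$ and $\|\Lambda_{SS,K}^{-1}\|$ are bounded, and that $K/G^{1+2/n}\to\infty$. Let $\widehat\Lambda$ be the estimator of Theorem 1 for a fixed $\lambda\ge\sup_K\|\Lambda_K\|$. Then*

$$|\theta_1(\widehat\Lambda)-\theta_1(\Lambda_K)|=O_P\Big(\sqrt{G^{1+2/n}/K}\Big).$$

*The same rate holds for $\theta_{2,\Psi}$ if $\|\Psi\|$, $\|\Psi^{-1}\|$ and $|\theta_{2,\Psi}(\Lambda_K)|$ are bounded, and the gap between the two smallest generalized eigenvalues is bounded away from zero.*

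*Proof.* By Theorem 1, $W=\widehat\Lambda-\Lambda_K$ has operator norm of the stated order. So $\widehat\Lambda_{SS}$ has a bounded inverse with probability tending to one, and

$$\theta_1(\widehat\Lambda)-\theta_1(\Lambda_K)=\widehat\Lambda_{SS}^{-1}\big(W_{SY}-W_{SS}\theta_1(\Lambda_K)\big).$$

For TLS, apply the Davis–Kahan theorem to $\Psi^{-1/2}\Lambda_K\Psi^{-1/2}$. Up to sign, the normalized generalized eigenvector moves by $O(\|W\|)$. Its $Y$-coordinate is bounded away from zero because $\theta_{2,\Psi}(\Lambda_K)$ is bounded. Dividing by that coordinate therefore preserves the rate. ∎

## 6 Conclusion

We have determined the minimax rate for the covariance matrix of true treatment effects when the noise is assumed only to have bounded covariance. At a fixed signal-to-noise ratio, the number of experiments required is of order $G^{1+2/n}$, compared with at least $G^2$ for the jackknife. The lower bound allows the noise distribution to be known, while the upper bound allows it to be unknown and different in every arm. Knowing the noise distribution therefore does not improve the worst-case rate.

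The result has three limitations. The upper bound requires $n\ge32$, and we do not determine the rate for smaller experiments. The estimator needs the noise bound $M$. It also searches over a net whose size is exponential in $G$, and its constants are not tuned for practice. Whether a polynomial-time estimator attains the same rate is an open question.

Our lower bound concerns the whole matrix. Particular functionals, including the proxy weights of Section 5, may be estimable at faster rates.
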